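\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amssymb}
\usepackage{enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\dif}{\mathrm{d}}
\def\e{\varepsilon}
\def\mE{{\mathbb E}}
\def\mP{{\mathbb P}}
\def\mQ{{\mathbb Q}}
\def\mR{{\mathbb R}}
\def\mT{{\mathbb T}}
\def\cA{{\mathcal A}}
\def\cG{{\mathcal G}}
\def\cL{{\mathcal L}}
\def\cT{{\mathcal T}}
\def\geq{\geqslant}
\def\leq{\leqslant}

\title[Spontaneous stochasticity in multiscale systems]{Spontaneous Stochasticity and Filtering for Multiscale Stochastic Dynamical Systems with Multiplicative Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\thanks{{\it AMS Subject Classification (2020):} 60H10; 37H15, 60G35, 70K70.}
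\thanks{{\it Keywords:} Multiscale systems; multiplicative noise; dimension reduction; spontaneous stochasticity; moment Lyapunov function; nonlinear filtering.}

\begin{document}
\allowdisplaybreaks

\begin{abstract}
We study smooth slow-fast systems on $M\times\mT^m$, where $M$ is a compact connected manifold of dimension at least two. Both equations carry nondegenerate multiplicative Brownian noise, and the slow one may also carry additive L\'evy noise. The frozen fast flow is assumed to have a negative top Lyapunov exponent, and $\kappa(v)$ denotes the positive zero of its moment Lyapunov function. We show that the threshold for a pathwise reduction is $\min\{m,2\}$. If $\kappa$ is everywhere below it, two solutions with the same noises and the same initial slow value, but different initial fast values, separate by an amount that does not vanish in the singular limit. Their slow components reach a small distance $R$ in time $R^{2-\kappa+o(1)}$, and a filter that is given all the driving noises cannot locate the slow variable. Under our hypotheses this always happens when $M$ is a torus. If $\kappa$ is everywhere above the threshold, the slow variable is asymptotically determined by its initial value and the noises.
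\end{abstract}

\maketitle

\section{Introduction}

Let $M$ be a compact connected manifold of dimension $n\geq2$ without boundary, and let $\mT^m$ be the $m$-dimensional torus. The subject of this paper is the slow-fast system
\begin{equation}\label{sys}
\left\{\begin{aligned}
\dif u_t&=\frac1\e U_0(u_t,v_t)\dif t+\frac1{\sqrt\e}\sum_{i=1}^NU_i(u_t,v_t)\circ\dif W^i_t,\\
\dif v_t&=V(u_t,v_t)\dif t+\sigma(u_t,v_t)\dif B_t+\dif L_t
\end{aligned}\right.
\end{equation}
on $M\times\mT^m$. The coefficients are smooth and do not depend on the small parameter $\e$. The Brownian motions $W$, $B$ and the L\'evy process $L$ are independent, and $L$ may be zero.

When the noises are additive and the fast drift is a uniform contraction, slow-fast systems on Euclidean spaces have random slow manifolds. Every solution is then tracked by a solution of an $m$-dimensional equation driven by the same noises. This was proved by Schmalfu{\ss} and Schneider \cite{Sch} and Wang and Roberts \cite{WR}. Qiao, Zhang and Duan \cite{qzd,zqd} used the reduced equation to approximate nonlinear filters. Qiao \cite{q} allowed more general L\'evy noise in the slow equation, and ended by raising the problem of reduction and filtering for multiplicative noise.

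Such a reduction has the following consequence, which makes sense whether or not there is an invariant manifold.
\begin{enumerate}
\item[(R)] If two solutions have the same noises and the same initial slow value, then at each fixed time the distance between their slow components tends to zero in probability as $\e\to0$.
\end{enumerate}
If (R) fails, no model of any form that uses only $v_0$ and the noises can track the slow variable.

We decide when (R) holds for \eqref{sys}, apart from a borderline case. We assume that the noises are nondegenerate and that the fast flow with $v$ frozen has a negative top Lyapunov exponent; see $(\mathbf{H_1})$--$(\mathbf{H_3})$ below. There is then a number $\kappa(v)\in(0,n]$ such that the $s$-th moment of the derivative of this flow decays for $0<s<\kappa(v)$ and grows for $s>\kappa(v)$. Our results are as follows.

First, suppose that $\max\kappa<\min\{m,2\}$. Let two solutions with the same noises start at a distance of at least $\e^K$, where $K$ is arbitrary. Then for some $\gamma>0$ and all $\delta>0$,
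$$
\limsup_{\e\to0}\int_0^T\mP\big(|v_t-v_t'|\leq\delta\big)\dif t\leq C\delta^\gamma
$$
(Theorem \ref{main}). So in the limit the two slow paths are different at almost every time. The condition on $\kappa$ is automatic if $M$ has nonzero first Betti number, however negative the fast Lyapunov exponent is (Proposition \ref{top}).

Second, the threshold is sharp. Property (R) holds if $\min\kappa>\min\{m,2\}$ (Theorem \ref{red}) and fails if $\min\kappa<\min\{m,2\}$. More precisely, if $\kappa(v_0)<\min\{m,2\}$, two slow paths that start at $v_0$ with different fast values reach distance $R$ in time $R^{2-\kappa(v_0)+o(1)}$, as $\e\to0$ and then $R\to0$ (Theorem \ref{time}).

Third, suppose that $\max\kappa<\min\{m,2\}$ and that the law of $u_0$ has no atoms. Then the optimal filter does not concentrate, even if it is given $v_0$ and the paths of $W,B,L$ in addition to noisy observations through a bounded sensor (Theorem \ref{fil}).

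The persistence of randomness when its source is removed in a singular limit is called spontaneous stochasticity. It was found in the Kraichnan model of turbulent transport by Bernard, Gaw\c{e}dzki and Kupiainen \cite{BGK}. The phases of that model were classified by Gaw\c{e}dzki and Vergassola \cite{GV} and Le Jan and Raimond \cite{LR}. In those works the velocity field is rough by assumption. In \eqref{sys} the coefficients are smooth and fixed, and the roughness is produced by the separation of time scales. The phenomenon also differs from the known failure of strong averaging when $\sigma$ depends on $u$ \cite{Liu}. That failure concerns one particular approximation, the averaged equation, and occurs in systems that satisfy (R).

Our method rests on the following informal picture. The two fast components stay close most of the time, and occasionally separate in a burst, as in the bubbling of \cite{ABS}. A slow mismatch $z$ triggers bursts at a rate of order $|z|^\kappa/\e$. Kuramoto and Nakao \cite{KN} described power laws of this type for randomly forced oscillators, and an exponent of the same kind governs the random matrix products of \cite{DH,GGG}. Each burst displaces $z$, and the displacement forgets the mismatch that triggered it. So $z/\sqrt\e$ resembles a symmetric L\'evy process run at a speed of order $|z|^\kappa/\e$. We do not prove such an approximation. We construct the characteristic exponent of that L\'evy process by a boundary Harnack argument, and use it to build a subsolution for the exact generator of the pair of solutions. The construction needs a power $|y|^{-\beta}$ with $\kappa<\beta<\min\{m,2\}$, and this is the origin of the threshold. The estimates near the diagonal follow ideas of Baxendale and Stroock \cite{BS}.

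Section \ref{pre} contains the hypotheses and examples. Section \ref{sep} proves the separation of solutions. Section \ref{sharp} treats the other side of the threshold and the separation time, and Section \ref{filter} treats filtering. Section \ref{con} concludes.

Positive constants $c,C$ may change from line to line. They never depend on $\e$ or on the initial points. We write $f\asymp g$ if $cg\leq f\leq Cg$.

\section{Preliminaries}\label{pre}

\subsection{Hypotheses}

We embed $M$ in a Euclidean space and use the induced metric and connection $\nabla$. On $\mT^m$, the symbol $|z|$ denotes a fixed even function that is smooth and positive off $0$ and equals the Euclidean norm near $0$. For fixed $v$, let $\varphi^v_t$ be the stochastic flow of diffeomorphisms of
$$
\dif u=U_0(u,v)\dif t+\sum_iU_i(u,v)\circ\dif W^i .
$$
The following hypotheses are in force throughout.

\begin{enumerate}
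\item[$(\mathbf{H_1})$] For all $v$ and $u\neq u'$, the vectors $(U_i(u,v),U_i(u',v))$, $1\leq i\leq N$, span $T_uM\times T_{u'}M$. For all $(u,v)$ and all nonzero $(\xi,\theta)\in T_uM\times\mR^m$, the vectors $(U_i,\nabla_\xi U_i+\partial_\theta U_i)$, $1\leq i\leq N$, span $T_uM\times T_uM$. Here $\partial_\theta$ is the derivative in $v$ in the direction $\theta$.
\item[$(\mathbf{H_2})$] $|(\sigma(u,v)-\sigma(u',v))^Tk|\geq c|u-u'||k|$ for all $u,u',v$ and $k\in\mR^m$.
\item[$(\mathbf{H_3})$] For every $v$, the top Lyapunov exponent of $\varphi^v$ is negative.
\end{enumerate}

\subsection{The moment Lyapunov function (see \cite{BS})}

By $(\mathbf{H_1})$, the process $(\varphi^v_tu,D\varphi^v_t\xi)$ is an elliptic diffusion on the set of nonzero tangent vectors. The unit sphere bundle is connected because $n\geq2$. The Krein--Rutman theorem therefore gives, for each $s$, a number $\Lambda(v,s)$ and a positive function $H_{v,s}(u,\xi)$, smooth for $\xi\neq0$ and homogeneous of degree $s$ in $\xi$, such that
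$$
\mE H_{v,s}(\varphi^v_tu,D\varphi^v_t\xi)=e^{t\Lambda(v,s)}H_{v,s}(u,\xi).
$$
In particular $\mE|D\varphi_t^v\xi|^s\asymp e^{t\Lambda(v,s)}|\xi|^s$. For every continuous $F$ that is positively homogeneous of degree $s$,
\begin{equation}\label{KR}
e^{-t\Lambda(v,s)}\mE F(\varphi^v_tu,D\varphi^v_t\xi)\to\pi_{v,s}(F)H_{v,s}(u,\xi)\qquad(t\to\infty)
\end{equation}
uniformly on unit vectors, where $\pi_{v,s}$ is a positive functional invariant under $\xi\mapsto-\xi$. The function $\Lambda$ is continuous and is convex in $s$. It vanishes at $s=0$, and $\partial_s\Lambda(v,0)$ is the top Lyapunov exponent.

Since $\int_M|\det D\varphi_t^v|=\mathrm{vol}(M)$, we have $\Lambda(v,n)\geq0$. Hence $\Lambda(v,\cdot)$ has a unique positive zero $\kappa(v)\leq n$. It is negative on $(0,\kappa(v))$ and positive on $(\kappa(v),\infty)$, and $\kappa$ is continuous. Put
$$
\kappa_*=\min_v\kappa(v),\qquad\kappa^*=\max_v\kappa(v).
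$$

\begin{proposition}\label{top}
{\rm(i)} If the first Betti number of $M$ is nonzero, then $\kappa^*<1$.

{\rm(ii)} If $n=2$ and the fields $U_1(\cdot,v),\dots,U_N(\cdot,v)$ span a space of dimension greater than six, then $\kappa(v)<2$.
\end{proposition}

\begin{proof}
(i) Take a closed one-form $\alpha$ and a loop over which its integral is nonzero. Since $\varphi_t^v$ is homotopic to the identity, the form $\mE(\varphi^v_t)^*\alpha$ has the same integral over this loop. But $\alpha$ is odd in $\xi$, so this form is $o(e^{t\Lambda(v,1)})$ by \eqref{KR}. Thus $\Lambda(v,1)>0$.

(ii) Suppose $\Lambda(v,2)=0$. By \eqref{KR} with $F=|\xi|^2$, the function $H_{v,2}$ is a Riemannian metric. In this metric the Hilbert--Schmidt norm satisfies $\mE\|D\varphi_t^v\|^2=2$. On the other hand $2|\det D\varphi^v_t|\leq\|D\varphi^v_t\|^2$, and the left side has average $2$ over $M$. So equality holds and the flow is conformal. Then each $U_i$, $i\geq1$, is a conformal vector field. On a compact connected surface these form a space of dimension at most six.
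\end{proof}

\begin{example}
Hypotheses $(\mathbf{H_1})$ and $(\mathbf{H_2})$ can be met by adding arbitrarily small noises to any system. Let the fields $E_i$ span $TM$, and let the functions $e_j$ be the constant $1$ and the coordinates of an embedding of $M\times\mT^m$. Adding the fields $\delta e_jE_i$ to the fast noise gives $(\mathbf{H_1})$. Adding to $\sigma$ the columns $\delta u_jb_i$, where $(b_i)$ is a basis of $\mR^m$ and $u_j$ are the Euclidean coordinates of $u$, gives $(\mathbf{H_2})$. A bound $\sup_{v,u,|\xi|=1}\mE|D\varphi_T^v\xi|^s<1$ with $s>0$ survives for small $\delta$, and it implies $(\mathbf{H_3})$ and $\kappa_*>s$.

On $M=\mT^n$, start from $\dif u_j=\cos u_j\circ\dif W^j+\sin u_j\circ\dif W^{n+j}$ in angular coordinates. Then $\mE|\xi_j(t)|^s=e^{ts(s-1)/2}|\xi_j|^s$, and we obtain examples with $\kappa^*<1$.

On the sphere $S^n$, start from $U_0=0$ and the gradients of the coordinate functions. Then $\mE|D\varphi_t\xi|^s=e^{ts(s-n)/2}|\xi|^s$. For $n\geq3$ we obtain examples with $\kappa_*>2$. For $n=2$ we obtain examples with $1<\kappa_*\leq\kappa^*<2$, which are above the threshold for $m=1$ and below it for $m\geq2$.
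\end{example}

\subsection{The two-point motion}

Let $(u_t,v_t)$ and $(u'_t,v'_t)$ solve \eqref{sys} with the same noises. Write
$$
r=|u-u'|,\qquad z=v'-v,\qquad\rho=r+|z|,\qquad M^{(2)}=\{(u,u'):u\neq u'\}.
$$
Let $A_{v,v'}$ be the generator of $(\varphi^v_tu,\varphi_t^{v'}u')$, and let $\cL^\e$ be that of $(u_t,u'_t,v_t,z_t)$. On functions of $(u,u',z)$ alone,
\begin{equation}\label{gen}
\cL^\e=\e^{-1}A_{v,v'}+\tfrac12\Delta\sigma\Delta\sigma^T:\nabla_z^2+\Delta V\cdot\nabla_z,
\end{equation}
where $\Delta\sigma=\sigma(u',v')-\sigma(u,v)$ and $\Delta V=V(u',v')-V(u,v)$ are $O(\rho)$. The process $L$ acts only on $v$, and $z_t$ is continuous.

For fixed $\e$, the process $\log(r_t^2+|z_t|^2)$ has bounded drift and diffusion coefficients. So distinct solutions never meet. We apply Dynkin's formula to functions that are smooth on $\{\rho>0\}$ by stopping when $\rho\leq1/j$ and letting $j\to\infty$.

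Near the diagonal of $M\times M$ we use the coordinates $u$ and $\xi=\exp_u^{-1}u'$. For a function $F$ on $M^{(2)}$, let $[F]$ be the pointwise size of its derivatives of orders one and two along $\partial_u$ and $r\partial_\xi$, in a fixed finite atlas. Away from the diagonal we use ordinary derivatives.

Fix $v_0$. The field $(U_i(u,v),U_i(u',v'))$ differs from $(U_i(u,v_0),U_i(u',v_0))$ by two smooth fields. One is tangent to the diagonal and has size $O(|v-v_0|)$, and the other has size $O(|z|)$. Hence
\begin{equation}\label{P1}
|A_{v,v'}F-A_{v_0,v_0}F|\leq C\big(|v-v_0|+|z|/r\big)[F]\qquad\text{for }|z|\leq r.
\end{equation}
Let $\cT$ be the generator of the linearized process
\begin{equation}\label{lin}
u_t=\varphi_t^{v_0}u,\qquad\xi_t=D\varphi_t^{v_0}\xi+\partial_\theta\varphi_t^{v_0}u,
\end{equation}
in which $\theta$ is a parameter. Let $F(u,\xi,\theta)$ be smooth for $(\xi,\theta)\neq0$ and homogeneous of degree $s$ in $(\xi,\theta)$. Taylor expansion of the vector fields gives, at $\theta=z$ and for small $\rho$,
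\begin{equation}\label{P2}
|A_{v,v'}F-\cT F|\leq C\big(\rho+|v-v_0|\big)\rho^s.
\end{equation}
For $z=0$ this also applies to homogeneous functions of $(u,\xi)$ that are smooth for $\xi\neq0$. Finally, on a shell $\{r\asymp R\}$ the operator $A_{v_0,v_0}$ is uniformly elliptic in the variables $(u,\xi/R)$, with uniformly smooth coefficients. This follows from $(\mathbf{H_1})$, and the constants do not depend on small $R$.

\section{The separation of solutions below the threshold}\label{sep}

Until Subsection \ref{global} we fix $v_0$ and write $\kappa=\kappa(v_0)$, $\Lambda(s)=\Lambda(v_0,s)$, $H_s=H_{v_0,s}$ and $A=A_{v_0,v_0}$.

\subsection{The frozen two-point motion}

In this subsection and the next two, $(u_t,u_t')$ is the diffusion on $M^{(2)}$ with generator $A$, and $T_R=\inf\{t:r_t\geq R\}$. Estimates like (i) and (iii) below go back to \cite{BS}.

\begin{lemma}\label{lyap}
{\rm(i)} For $0<s<\kappa$ there is a smooth $\Psi_s^-$ on $M^{(2)}$ with
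$$
\Psi^-_s\asymp r^s,\qquad[\Psi_s^-]\leq Cr^s,\qquad A\Psi_s^-\leq-c\Psi_s^-.
$$

{\rm(ii)} For $s>\kappa$ there is a function $\Psi_s^+(u,u',z)$, smooth for small $\rho>0$, such that for small $\rho$ and $|v-v_0|$,
$$
\Psi_s^+\asymp\rho^s,\qquad|\nabla_z^j\Psi_s^+|\leq C\rho^{s-j}\ \ (j=1,2),\qquad A_{v,v'}\Psi_s^+\geq c\rho^s.
$$

{\rm(iii)} There is $r_0>0$ such that $\mP(T_R<\infty)\asymp(r/R)^\kappa$ for $0<r\leq R\leq r_0$. If $\kappa<2$, then also
$$
\mE\int_0^{T_R}r_t^2\dif t\leq CR^{2-\kappa}r^\kappa\quad(r\leq R\leq r_0),\qquad\mE\int_0^\infty r_t^2\dif t\leq Cr^\kappa\quad(r>0).
$$
\end{lemma}

\begin{proof}
(i) By \eqref{P2}, $AH_s\leq-cH_s$ near the diagonal. Compose $H_s$ with a smooth concave nondecreasing function that is the identity near zero and is constant beyond a small value. This gives a function $P\asymp r^s$ with $AP\leq0$ on $M^{(2)}$ and $AP\leq-cP$ for $r\leq r_1$, for some small $r_1$. By ellipticity, the equation $Ae=-1$ has a smooth nonnegative solution on $\{r>r_1/2\}$ with zero boundary values. Cut $e$ off near $r=r_1/2$, leaving it unchanged for $r\geq r_1$. Then $\Psi_s^-=P+\delta e$ works for small $\delta$.

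It follows that $\mE r_t^s\leq Ce^{-ct}r^s$, and that $r_t\to0$ almost surely.

(ii) Start \eqref{lin} from $|\xi|^2+|\theta|^2=1$. For $|\theta|\leq1/2$ it is uniformly elliptic on the connected set $\{1/2<|\xi|<3\}$, and for $|\theta|\geq1/2$ on $\{|\xi|<3\}$. So the density of $(u_1,\xi_1)$ is at least $c$ on $\{1\leq|\xi|\leq2\}$, uniformly in the starting point.

The solutions of \eqref{lin} starting from $(u,\xi)$ and $(u,-\xi)$ differ by $2D\varphi_t^{v_0}\xi$. Thus the sum of their $s$-th moments is at least $ce^{t\Lambda(s)}|\xi|^s$. The Markov property gives $\mE|\xi_{1+t}|^s\geq ce^{t\Lambda(s)}$. Since $\Lambda(s)>0$, there is $T$ such that $\mE|(\xi_T,\theta)|^s\geq2|(\xi,\theta)|^s$ for all starting points. Define
$$
\Psi_s^+(u,\xi,\theta)=\int_0^T\mE|(\xi_t,\theta)|^s\dif t.
$$
This function is positive and smooth off $(\xi,\theta)=0$, it is homogeneous of degree $s$, and $\cT\Psi_s^+\geq|(\xi,\theta)|^s$. Put $\theta=z$ and apply \eqref{P2}.

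(iii) By \eqref{P2}, $AH_\kappa=O(r^{\kappa+1})$ and $AH_{\kappa+1/2}\geq cr^{\kappa+1/2}$ for small $r$. So $H_\kappa+H_{\kappa+1/2}$ is a subsolution and $H_\kappa-H_{\kappa+1/2}$ is a supersolution, and both are comparable to $r^\kappa$. Since $r_t\to0$, optional stopping gives the estimate for $\mP(T_R<\infty)$.

If $\kappa<2$, then $AH_2\geq cr^2$ for small $r$. Hence $\mE\int_0^{T_R}r_t^2\dif t\leq CR^2\mP(T_R<\infty)$. By (i), $\mE\int_0^\infty r_t^2\dif t\leq C$ for every starting point. The last bound follows from the strong Markov property at $T_{r_0}$.
\end{proof}

\subsection{A L\'evy process attached to the bursts}

Let $b(u,u')=\sigma(u',v_0)-\sigma(u,v_0)$, and define
$$
Y=\int_0^\infty b(u_t,u'_t)\dif B_t,\qquad\Gamma=\int_0^\infty bb^T(u_t,u'_t)\dif t,\qquad S=\int_0^\infty r_t^2\dif t.
$$
Given $W$, the vector $Y$ is centered Gaussian with covariance $\Gamma$. By $(\mathbf{H_2})$, $cSI\leq\Gamma\leq CSI$. For $k\in\mR^m$ put
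$$
w_k(u,u')=1-\mE e^{ik\cdot Y}=\mE\big(1-e^{-k\cdot\Gamma k/2}\big),\qquad\psi_0(k)=\min\{|k|^2,|k|^\kappa\}.
$$
For $r\leq r_0$ put $h(u,u')=\mP(T_{r_0}<\infty)$, so that $h\asymp r^\kappa$.

\begin{lemma}\label{levy}
Let $\kappa<2$. For every multi-index $\alpha$ and $k\neq0$,
\begin{equation}\label{symb}
|\partial_k^\alpha w_k|\leq C_\alpha r^\kappa\psi_0(k)|k|^{-|\alpha|}.
\end{equation}
There is a symmetric L\'evy process $Z$ with $\mE e^{ik\cdot Z_t}=e^{-t\psi(k)}$ such that $\psi\asymp\psi_0$, $|\partial^\alpha\psi|\leq C_\alpha\psi_0|k|^{-|\alpha|}$, and
\begin{equation}\label{ratio}
\frac{w_k(u,u')}{h(u,u')\psi(k)}\to1\qquad\text{uniformly as }r(1+|k|)\to0,\ k\neq0.
\end{equation}
\end{lemma}

\begin{proof}
Let $R=\min\{r_0,1/|k|\}$. We first show that
\begin{equation}\label{tail}
\mE\min\{1,|k|^2S\}\leq Cr^\kappa\psi_0(k).
\end{equation}
For $|k|\leq1/r_0$ this follows from $\mE S\leq Cr^\kappa$. For larger $|k|$ it is trivial if $r>R$. If $r\leq R$, the left side is at most $\mP(T_R<\infty)+|k|^2\mE\int_0^{T_R}r_t^2\dif t$, and Lemma \ref{lyap}(iii) applies. Since $cSI\leq\Gamma\leq CSI$,
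$$
\big|\partial_k^\alpha(1-e^{-k\cdot\Gamma k/2})\big|\leq C_\alpha|k|^{-|\alpha|}\min\{1,|k|^2S\}.
$$
This proves \eqref{symb}.

The process $\log r_t$ has bounded coefficients. So after $T_R$, with probability at least $1/2$, the distance stays above $R/2$ for a fixed positive time. Therefore
\begin{equation}\label{low}
w_k\geq c(r/R)^\kappa|k|^2R^2\geq cr^\kappa\psi_0(k)\qquad\text{for }r\leq R.
\end{equation}

Now let $R\leq r_0$ be arbitrary, and put $G=\mE[w_k(u_{T_R},u'_{T_R});T_R<\infty]$ on $\{r\leq R\}$. This function is $A$-harmonic for $r<R$, and $0\leq G\leq C\psi_0(k)h$. The strong Markov property gives
$$
|w_k-G|\leq C|k|^2\mE\int_0^{T_R}r_t^2\dif t\leq C\psi_0(k)\big(R(1+|k|)\big)^{2-\kappa}h.
$$
For $R'\leq R$, let $m_-$ and $m_+$ be the extreme values of $G/h$ on $\{r=R'\}$. By the strong Markov property, $G-m_-h$ and $m_+h-G$ are nonnegative on $\{r\leq R'\}$. Apply Harnack's inequality \cite{GT} to these two functions on $\{r=R'/2\}$, which is connected because $n\geq2$. Its constant does not depend on $R'$. So halving $R'$ reduces the oscillation of $G/h$ on $\{r\leq R'\}$ by a fixed factor. For some $\gamma>0$ we obtain
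$$
\operatorname*{osc}_{r\leq R'}\frac{w_k}h\leq C\psi_0(k)\Big((R'/R)^\gamma+\big(R(1+|k|)\big)^{2-\kappa}\Big).
$$
Take $R=(R'/(1+|k|))^{1/2}$. It follows that $w_k/h$ has a limit $\psi(k)$ as $r\to0$, and that the error is $o(\psi_0(k))$ as $r(1+|k|)\to0$. The bounds on $\psi$ follow from \eqref{symb} and \eqref{low}, and then \eqref{ratio} follows.

Finally, $e^{-tw_k/h}$ is the characteristic function of a symmetric compound Poisson law. L\'evy's continuity theorem gives $Z$.
\end{proof}

\subsection{A harmonic function}

Suppose now that $\kappa<\min\{m,2\}$. Fix $a$ such that
\begin{equation}\label{beta}
0<a<\kappa,\qquad\beta:=\kappa+a<\min\{m,2\}.
\end{equation}
Let $\cA=A+\frac12bb^T:\nabla_y^2$ on $M^{(2)}\times\mR^m$. We use the quantities
$$
\ell=\frac{|y|}{1+|y|},\qquad x=\frac r\ell\in[0,\infty],\qquad p=r^{-a}(1+|y|)^{-\beta},\qquad q=\ell^{-a}(1+|y|)^{-\beta}.
$$
Note that $q=x^ap$ and $qx^\kappa=r^\kappa|y|^{-\beta}$.

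\begin{lemma}\label{harm}
There are smooth functions $f$ on $\mR^m\setminus\{0\}$ and $F$ on $M^{(2)}\times\mR^m$, and a number $x_0>0$, such that $\cA F=0$ and
\begin{gather}
|\nabla^jf|\leq Cq(1+|y|)^2|y|^{-j},\qquad0\leq j\leq3,\label{fa}\\
[F]+r^2|\nabla_y^2F|+\frac{r|\nabla_yF|}{1+|y|}+\frac{|F|}{(1+|y|)^2}\leq Cp,\label{fb}\\
F-f\asymp qx^\kappa\qquad\text{for }0<x\leq x_0,\label{fc}\\
f\leq-c|y|^{-a}+C(1+|y|)^{2-\beta},\qquad F\leq-c(r+|y|)^{-a}+C(1+|y|)^{2-\beta}.\label{fd}
\end{gather}
\end{lemma}

\begin{proof}
Since $0<\beta<m$, we have $|y|^{-\beta}=c_\beta\int\cos(k\cdot y)|k|^{\beta-m}\dif k$ with $c_\beta>0$. Such integrals are summed by a smooth dyadic partition of unity in $k$. Suppose that $\zeta$ is supported in $\lambda/2\leq|k|\leq2\lambda$ and $|\partial^\alpha\zeta|\leq\lambda^{-|\alpha|}$ for $|\alpha|\leq6$. Integration by parts gives
\begin{equation}\label{dyad}
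\Big|\nabla_y^j\int\cos(k\cdot y)\zeta(k)|k|^{\beta-m}\dif k\Big|\leq C\lambda^{\beta+j}(1+\lambda|y|)^{-6}.
\end{equation}
Let $\chi$ be the sum of the dyadic cutoffs with $\lambda\leq1$. Define
\begin{align*}
f(y)&=c_\beta\int\big(\chi(k)-\cos(k\cdot y)\big)\frac{|k|^{\beta-m}}{\psi(k)}\dif k,\\
F(u,u',y)&=c_\beta\int\big(\chi(k)-(1-w_k)\cos(k\cdot y)\big)\frac{|k|^{\beta-m}}{\psi(k)}\dif k.
\end{align*}

{\it Proof of \eqref{fa}.} By \eqref{dyad}, a piece of $\nabla^jf$ with $\lambda>1$ is at most $C\lambda^{a+j}(1+\lambda|y|)^{-6}$. A piece with $\lambda\leq1$ contains the factor $1-\cos(k\cdot y)$. It is at most $C\lambda^\beta|y|^{2-j}$ if $\lambda|y|\leq1$, and at most $C\lambda^{\beta-2}|y|^{-j}$ otherwise. Since $0<\beta<2$, the sum is at most $C(|y|^{-a}+|y|^{2-\beta})|y|^{-j}$. This is \eqref{fa}. Further integrations by parts show that $f$ is smooth off $0$.

{\it Harmonicity.} Let $\tau$ be the first time at which $r_t\leq r/2$. Then $S\geq r^2\tau/4$, and $\mE\tau^{-1}\leq C$ because $\log r_t$ has bounded coefficients. Hence $0\leq1-w_k\leq C(1+r|k|)^{-2}$. Also $w_k\leq C|k|^2$. So the integral defining $F$ converges absolutely and locally uniformly, and
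\begin{equation}\label{small}
|F|\leq C_Kr^{-a}\qquad\text{for }|y|\leq K.
\end{equation}
The function $(1-w_k)\cos(k\cdot y)=\mE\cos(k\cdot(y+Y))$ is $\cA$-harmonic by the Markov property. Thus $\cA F=0$, and $F$ is smooth by ellipticity. Conditioning on $W$ shows that $F=\mE f(y+Y)$.

{\it Proof of \eqref{fc}.} For $y\neq0$,
$$
F-f=c_\beta\int\cos(k\cdot y)\frac{w_k}{\psi(k)}|k|^{\beta-m}\dif k.
$$
Use the dyadic scales $\lambda=2^i/|y|$, $i\in\mathbb Z$. By Lemma \ref{levy} and \eqref{dyad}, the $i$-th piece is at most $Cr^\kappa|y|^{-\beta}2^{i\beta}(1+2^i)^{-6}$. Summation gives
\begin{equation}\label{large}
|F-f|\leq Cr^\kappa|y|^{-\beta}.
\end{equation}
On the support of the $i$-th piece we have $r(1+|k|)\leq2^{|i|+1}x$. So \eqref{ratio} and dominated convergence in $i$ show that
$$
\frac{F-f}{h|y|^{-\beta}}\to1\qquad\text{uniformly as }x\to0.
$$
This proves \eqref{fc}.

{\it Proof of \eqref{fb}.} By $(\mathbf{H_1})$ and $(\mathbf{H_2})$, the operator $\cA$ is uniformly elliptic on $\{r\asymp R\}$ in the variables $(u,\xi/R,y/R)$, with uniformly smooth coefficients. For bounded $y$, apply the interior Schauder estimates \cite{GT} to $F$ and use \eqref{small}. For large $|y|$, apply them to $F-f$, which solves $\cA(F-f)=-\frac12bb^T:\nabla^2f$. By \eqref{fa} and \eqref{large}, this gives
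$$
[F-f]+r|\nabla_y(F-f)|+r^2|\nabla_y^2(F-f)|\leq C|y|^{-\beta}.
$$
Since $[f]=0$, the bound \eqref{fb} follows from \eqref{fa}.

{\it Proof of \eqref{fd}.} Write
$$
\frac1\psi=\frac1{1+\psi}+\frac1{\psi(1+\psi)}.
$$
Since $\beta<2\kappa$, the second term contributes to $f$ an absolutely convergent integral of size at most $C(1+|y|)^{2-\beta}$. The first term contributes a constant minus $\mE|y+Z_\eta|^{-\beta}$, where $\eta$ is an independent exponential time of mean one.

The truncation inequality for characteristic functions gives $\mP(|Z_t|>R)\leq CtR^{-\kappa}$ for $R\leq1$. Hence $\mP(|Z_\eta|\leq R)\geq cR^\kappa$. Taking $R=|y|$ shows that $\mE|y+Z_\eta|^{-\beta}\geq c|y|^{-a}$ for $|y|\leq1$. This proves the bound on $f$ almost everywhere, and so for all $y\ne0$ by continuity.

By \eqref{tail}, $\mP(S>R^2)\leq C(r/R)^\kappa$ for all $R>0$. Since $a<\kappa$, this gives $\mE|Y|^a\leq Cr^a$. Jensen's inequality then gives $\mE|y+Y|^{-a}\geq c(r+|y|)^{-a}$. Also $\mE|Y|^2\leq C$. The bound on $F=\mE f(y+Y)$ follows.
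\end{proof}

\subsection{A local subsolution}

We return to the two-point motion of \eqref{sys}. Put
$$
D=|z|+\sqrt\e,\qquad J=\Big(\frac D{|z|+\sqrt\e\,r}\Big)^a,\qquad\Theta=\min\Big\{1,\frac{\rho D}{|z|}\Big\},
$$
with $\Theta=1$ if $z=0$. We have $J\geq c$, and $\Theta\geq D$ when $D\leq1$.

\begin{proposition}\label{sub}
Assume \eqref{beta} and let $s=\kappa+a/2$. There is $\delta_0>0$ with the following property. For $\sqrt\e<\delta_0$ there is a smooth function $\Phi^\e(u,u',z)$ on $\{\rho>0,\ D<\delta_0\}$ such that, for $|v-v_0|<\delta_0$,
\begin{gather}
-CJD^{2-\beta}\leq\Phi^\e\leq CD^{2-\beta},\qquad\rho|\nabla_z\Phi^\e|\leq CJD^{1-\beta}\Theta,\label{size}\\
\cL^\e\Phi^\e\geq cJD^{-\beta}\Theta^s.\label{gain}
\end{gather}
\end{proposition}

\begin{proof}
Put $y=z/\sqrt\e$ and $X=\rho/\ell$. Then
$$
D=\sqrt\e(1+|y|),\qquad X=x+D,\qquad\Theta=\min\{1,X\},\qquad|z|/r=D/x.
$$
By \eqref{gen},
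$$
\e\cL^\e=A_{v,v'}+\tfrac12\Delta\sigma\Delta\sigma^T:\nabla_y^2+\sqrt\e\,\Delta V\cdot\nabla_y.
$$
We choose small constants in the order $\delta_1,x_1,x_2,\delta_2,\delta_3,\delta_0$, with $\delta_0<x_2<x_1/4$ and $x_1<x_0$.

{\it Step 1: the region $x\leq x_1$.} Here $y\neq0$ and $\rho\leq X\leq2x_1$. Define
$$
\Phi_1=f+\delta_1x_1^\kappa q\big(1+(x_1\ell)^{-s}\Psi_s^+\big).
$$
We have $(x_1\ell)^{-s}\Psi_s^+\asymp(X/x_1)^s\leq4$ and $|y|^j|\nabla_y^j\Psi_s^+|\leq C\rho^s$. Therefore
\begin{equation}\label{inner}
\delta_1x_1^\kappa q\leq\Phi_1-f\leq C\delta_1x_1^\kappa q,\qquad|\nabla_y^j\Phi_1|\leq Cq(1+|y|)^2|y|^{-j}\quad(j\leq2),
\end{equation}
with $C$ independent of $\delta_1$ and $x_1$. By \eqref{fc} we can fix $\delta_1$, independently of $x_1$, so that
\begin{equation}\label{cross1}
F-\Phi_1\geq cx_1^\kappa q\qquad\text{for }x_1/2\leq x\leq x_1.
\end{equation}
By \eqref{inner},
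$$
\rho^2|\nabla_y^2\Phi_1|+\sqrt\e\rho|\nabla_y\Phi_1|\leq Cq(X^2+DX)\leq CqX^2.
$$
Now use Lemma \ref{lyap}(ii) and $\kappa<s<2$. For small $x_1$,
\begin{equation}\label{g1}
\e\cL^\e\Phi_1\geq q\big(c\delta_1x_1^{\kappa-s}X^s-CX^2\big)\geq cqX^s.
\end{equation}
We also take $x_1$ so small that $\Phi_1$ satisfies the bound stated for $f$ in \eqref{fd}, with a smaller $c$. Fix this $x_1$. By \eqref{fc} and \eqref{inner}, we can then fix $x_2$ so that
\begin{equation}\label{cross2}
\Phi_1-F\geq cq\qquad\text{for }x_2\leq x\leq2x_2.
\end{equation}

{\it Step 2: the region $x\geq x_2$.} Let $E=(\Psi_a^-)^{-1}(K^2+|y|^2)^{-\beta/2}$. Lemma \ref{lyap}(i) and convexity give $AE\geq cE$, while $|\nabla_y^2E|\leq CK^{-2}E$. Fix $K$ so large that $\cA E\geq cE$. Then $E\asymp p$, and $E$ satisfies \eqref{fb}. Define
$$
\Phi_2=F+\delta_2E.
$$
In this region $p\leq C(r+|y|)^{-a}$, and $p\asymp q$ for $x_2\leq x\leq x_1$. So for small $\delta_2$, the bounds \eqref{fd}, \eqref{cross1} and \eqref{cross2} hold with $\Phi_2$ in place of $F$.

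Here $|z|/r\leq D/x_2<1$, and
$$
\Delta\sigma\Delta\sigma^T=bb^T+O\big(r^2(|v-v_0|+|z|/r)\big).
$$
By \eqref{fb}, $\sqrt\e\,r|\nabla_y\Phi_2|\leq CDp$. Hence \eqref{P1} and \eqref{fb} give, for small $\delta_0$,
\begin{equation}\label{g2}
\e\cL^\e\Phi_2\geq\delta_2\cA E-C\big(|v-v_0|+D/x_2\big)p\geq cp.
\end{equation}

{\it Step 3: gluing.} Let $\phi$ be a smooth even probability density supported in $[-1,1]$. For $t_3>0$ put
$$
\mathfrak m(t_1,t_2,t_3)=\int\max\{t_1,t_2+t_3\tau\}\phi(\tau)\dif\tau.
$$
This function is smooth and convex. It differs from $\max\{t_1,t_2\}$ by at most $t_3$, and equals it when $|t_1-t_2|\geq t_3$. Its first two partial derivatives are nonnegative with sum one, and $|\partial_3\mathfrak m|\leq1$. Define
$$
\Phi=\begin{cases}\Phi_1,&x<x_2,\\ \mathfrak m(\Phi_1,\Phi_2,\delta_3q),&x_2\leq x\leq x_1,\\ \Phi_2,&x>x_1.\end{cases}
$$
By \eqref{cross1} and \eqref{cross2}, $\Phi$ is smooth for small $\delta_3$. In the middle region $p\asymp q$, $X\asymp1$ and $|\e\cL^\e q|\leq Cq$. Convexity, \eqref{g1} and \eqref{g2} give $\e\cL^\e\Phi\geq(c-C\delta_3)q$ there. We take $\delta_3$ so small that $C\delta_3\leq c/2$, and that $\delta_3q$ is absorbed by the negative terms in \eqref{fd}. Then $\Phi\leq C(1+|y|)^{2-\beta}$ everywhere.

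Finally, $J\asymp(r+\ell)^{-a}$. So $J(1+|y|)^{-\beta}$ is comparable to $q$ for $x\leq x_1$ and to $p$ for $x\geq x_2$. Collecting \eqref{fb}, \eqref{inner}, \eqref{g1} and \eqref{g2}, we obtain
\begin{gather*}
|\Phi|\leq CJ(1+|y|)^{2-\beta},\qquad\rho|\nabla_y\Phi|\leq CJ(1+|y|)^{1-\beta}\Theta,\\
\e\cL^\e\Phi\geq cJ(1+|y|)^{-\beta}\Theta^s.
\end{gather*}
The function $\Phi^\e=\e^{1-\beta/2}\Phi$ has the required properties.
\end{proof}

\subsection{Spontaneous stochasticity}\label{global}

\begin{theorem}\label{main}
Assume $(\mathbf{H_1})$--$(\mathbf{H_3})$ and $\kappa^*<\min\{m,2\}$. For every sufficiently small $a>0$ there are $C,\e_0>0$ with the following property. For $\e\leq\e_0$, $T>0$ and any two solutions of \eqref{sys} with the same noises and initial distance $\rho_0>0$,
\begin{equation}\label{occ}
\mE\int_0^T\big(|v_t-v_t'|+\sqrt\e\big)^{-a/2}\dif t\leq C\big(1+T+\e^{(2-\kappa^*)/4}\rho_0^{-a}\big).
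\end{equation}
In particular, for every $K>0$ there are $\gamma,C>0$ such that for all $\delta,T>0$,
\begin{equation}\label{spont}
\limsup_{\e\to0}\ \sup_{\rho_0\geq\e^K}\int_0^T\mP\big(|v_t-v_t'|\leq\delta\big)\dif t\leq C(1+T)\delta^\gamma.
\end{equation}
\end{theorem}

\begin{proof}
Take $a<\kappa_*$ with $\kappa^*+2a<\min\{m,2\}$. Proposition \ref{sub} applies at every $v_0$ with this $a$. Choose finitely many of its neighborhoods that cover $\mT^m$, with functions $\Phi_j^\e$ and exponents $\beta_j$ and $s_j=\beta_j-a/2$. Choose smooth functions $\omega_j(v,z)\geq0$, independent of $\e$, whose sum is one for small $|z|$. We require that for small $\e$ each $\omega_j$ is supported where the proposition applies to $\Phi_j^\e$. Put $\Phi^*=\sum_j\omega_j\Phi_j^\e$. By \eqref{size}, $\Phi^*\leq C$.

The generator of $L$ acts only on the factors $\omega_j$. We have $|\cL^\e\omega_j|\leq C$, and $|\nabla\omega_j|^2\leq C\omega_j$ because $\omega_j\geq0$. The product rule, \eqref{size} and \eqref{gain} give
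\begin{align*}
\cL^\e(\omega_j\Phi_j^\e)&\geq J\big(c\omega_jD^{-\beta_j}\Theta^{s_j}-C\sqrt{\omega_j}D^{1-\beta_j}\Theta-CD^{2-\beta_j}\big)\\
&\geq J\big(c\omega_jD^{-a/2}-C\big).
\end{align*}
The second line uses Young's inequality, $\Theta^2\leq\Theta^{s_j}$, $\beta_j<2$, and $\Theta\geq D$ on the support of $\omega_j$. Summing over $j$ gives $\cL^\e\Phi^*\geq J(cD^{-a/2}-C)$ on $\{\rho>0\}$.

Where the last bracket is nonnegative we use $J\geq c$. Elsewhere $D$ is bounded below, so $J\leq C$ for small $\e$. Thus
$$
\cL^\e\Phi^*\geq cD^{-a/2}-C.
$$
By Dynkin's formula and $\Phi^*\leq C$, the left side of \eqref{occ} is at most $C(1+T+|\Phi^*_0|)$, where $\Phi_0^*$ is the initial value. If $|z_0|\geq\sqrt\e$, then $|\Phi_0^*|\leq C$. Otherwise $|\Phi^*_0|\leq C\max_j\e^{1-\beta_j/2}\rho_0^{-a}$, and $1-\beta_j/2\geq(2-\kappa^*)/4$. This proves \eqref{occ}.

For \eqref{spont}, choose $a\leq(2-\kappa^*)/(4K)$ and apply Markov's inequality.
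\end{proof}

\begin{remark}
The processes $z=v'-v$ have bounded coefficients, so their laws are tight in $C([0,T];\mT^m)$. If $\rho_0\geq\e^K$, then by \eqref{spont} every limit process spends zero time at $0$. This includes the case $z_0=0$. By Proposition \ref{top}(i), the theorem needs no assumption on $\kappa$ when $M$ has nonzero first Betti number.
\end{remark}

\section{The sharpness of the threshold}\label{sharp}

\subsection{The reduction above the threshold}

The next lemma says that, on average, the distance between the fast components is controlled by the distance between the slow ones.

\begin{lemma}\label{burst}
Let $0<s<\kappa_*$. Let $G=1$, or let $G(z)=(|z|^2+K^2\e)^{-3/2}$ with a sufficiently large constant $K$. For small $\e$ and every bounded stopping time $\tau$,
$$
\mE\int_0^\tau G(z_t)\rho_t^s\dif t\leq C\mE\int_0^\tau G(z_t)|z_t|^s\dif t+C\e G(z_0).
$$
If we assume only $0<s<\kappa(v_0)$, the same holds provided that $\tau$ does not exceed the exit time of $v_t$ from a suitable neighborhood of $v_0$.
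\end{lemma}

\begin{proof}
We may assume $\rho_0>0$. Let $\chi$ be a smooth cutoff equal to one on $[0,1/2]$ and to zero on $[1,\infty)$. With $\Psi_s^-$ constructed at a point $v_0$, put $P=\chi(|z|/r)\Psi_s^-$. This function is nonnegative and smooth for $\rho>0$, and $\rho^j|\nabla_z^jP|\leq C\rho^s$ for $j\leq2$.

Let $v$ be near $v_0$. By \eqref{P1}, $A_{v,v'}P\leq-cr^s$ when $|z|/r$ is below a small constant. Otherwise $\rho\leq C|z|$ and $|A_{v,v'}P|\leq C|z|^s$. So
$$
A_{v,v'}P\leq-c\rho^s+C|z|^s.
$$
If $s<\kappa_*$, a partition of unity in $v$ gives a function $P$ with this property for all $v$. Its derivatives in $v$ obey the same size bounds as $P$.

We have $|\nabla^jG|\leq C(K\sqrt\e)^{-j}G$ for $j=1,2$. In $\cL^\e$ each derivative in $z$ comes with a factor $O(\rho)$. Therefore
$$
\cL^\e(\e GP)\leq G\big(-c\rho^s+C|z|^s\big)+C(\e+K^{-2})G\rho^s.
$$
The last term is absorbed for large $K$ and small $\e$. Dynkin's formula completes the proof.
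\end{proof}

\begin{theorem}\label{red}
Assume $(\mathbf{H_1})$--$(\mathbf{H_3})$ and $\kappa_*>\min\{m,2\}$. There is $\gamma>0$ such that for every $T$, all small $\e$ and any two solutions of \eqref{sys} with the same noises,
$$
\sup_{t\leq T}\mE|v_t-v_t'|\leq C_T\big(|v_0-v_0'|+\e^\gamma\big).
$$
In particular {\rm(R)} holds. If $\kappa_*>2$, one can take $\gamma=1/2$.
\end{theorem}

\begin{proof}
Suppose $\kappa_*>2$. We have $\cL^\e|z|^2\leq C\rho^2$. Lemma \ref{burst} with $G=1$ and $s=2$ gives
$$
\mE|z_t|^2\leq|z_0|^2+C\e+C\int_0^t\mE|z_\tau|^2\dif\tau,
$$
and Gronwall's inequality applies.

Suppose $m=1$ and $\kappa_*>1$. We argue in the manner of Yamada and Watanabe \cite{YW}. Fix $s\in(1,\min\{\kappa_*,2\})$. Put $g(z)=(|z|^2+K^2\e)^{1/2}$ and $G=g^{-3}$. Since $m=1$, we have $|g'|\leq C$ and $g''\leq K^2\e G+C$. Hence
$$
\cL^\e g\leq C\rho+C\e G\rho^s.
$$
Apply Lemma \ref{burst} to the first term with exponent one and weight one, and to the second with exponent $s$ and weight $G$. Since $\e G|z|^s\leq C\e^{(s-1)/2}$ and $\e^2G\leq C\sqrt\e$, we get
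$$
\mE|z_t|\leq|z_0|+C_T\e^{(s-1)/2}+C\int_0^t\mE|z_\tau|\dif\tau.
$$
Gronwall's inequality applies again.
\end{proof}

\subsection{The separation time}

The following result needs a condition on $\kappa$ at only one point. It is the analogue of Richardson's law of turbulent pair dispersion.

\begin{theorem}\label{time}
Assume $(\mathbf{H_1})$--$(\mathbf{H_3})$, and let $\kappa=\kappa(v_0)<\min\{m,2\}$. Start two solutions with the same noises from $(u_0,v_0)$ and $(u'_0,v_0)$, where $u_0\neq u_0'$. Put $\tau_R=\inf\{t:|v_t-v_t'|\geq R\}$. Then for every $\delta>0$,
$$
\lim_{R\to0}\liminf_{\e\to0}\mP\big(R^{2-\kappa+\delta}\leq\tau_R\leq R^{2-\kappa-\delta}\big)=1.
$$
Consequently {\rm(R)} fails whenever $\kappa_*<\min\{m,2\}$.
\end{theorem}

\begin{proof}
We may assume $\delta<\min\{\kappa,2-\kappa\}$. Let $\varsigma$ be the exit time of $v_t$ from a sufficiently small neighborhood of $v_0$. Since $V$ and $\sigma$ are bounded, $\mP(\varsigma\leq t)\to0$ as $t\to0$, uniformly in $\e$.

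Apply Proposition \ref{sub} with $a<\delta$. The initial value of $\Phi^\e$ tends to zero with $\e$. Up to time $\tau_R\wedge\varsigma$ we have
$$
\Phi^\e\leq C(R+\sqrt\e)^{2-\beta},\qquad\cL^\e\Phi^\e\geq c(R+\sqrt\e)^{-a/2}.
$$
Therefore $\limsup_{\e\to0}\mE(\tau_R\wedge\varsigma)\leq CR^{2-\kappa-a/2}$. Markov's inequality gives the upper bound on $\tau_R$.

For the lower bound, let $s=\kappa-\delta/2$. Then $\cL^\e|z|^2\leq C\rho^s$, and the local form of Lemma \ref{burst} gives
$$
R^2\mP(\tau_R\leq t\wedge\varsigma)\leq C\mE\int_0^{t\wedge\tau_R\wedge\varsigma}\rho_\tau^s\dif\tau\leq CtR^s+C\e.
$$
Take $t=R^{2-\kappa+\delta}$.

If (R) held, tightness would give $\sup_{t\leq1}|z_t|\to0$ in probability. This contradicts the upper bound on $\tau_R$.
\end{proof}

\section{Filtering with known driving noises}\label{filter}

\subsection{The filtering problem}

Let $v_0$ be deterministic, and let $u_0$ be random with a law that does not depend on $\e$. The observation is
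$$
O_t=\int_0^tg(u_\tau,v_\tau)\dif\tau+\widetilde W_t,\qquad0\leq t\leq T,
$$
where the sensor $g$ is bounded and measurable and $\widetilde W$ is a Brownian motion. We assume that $u_0,W,B,L,\widetilde W$ are independent. Let $\cG_t$ be the $\sigma$-field generated by $W,B,L$ and $O$ up to time $t$. The optimal filter $\Pi_t^\e$ is the conditional law of $v_t$ given $\cG_t$.

Thus the only missing input is the initial value of a fast variable whose frozen dynamics is stable. The output of any reduced model that starts from $v_0$, is driven by the same noises and is corrected by the observations is $\cG_t$-measurable.

\subsection{Concentration of the filter}

\begin{theorem}\label{fil}
Assume $(\mathbf{H_1})$--$(\mathbf{H_3})$.

{\rm(i)} Suppose that $\kappa^*<\min\{m,2\}$ and that the law of $u_0$ has no atoms. There are $\gamma,C>0$ such that for all $\delta>0$,
$$
\limsup_{\e\to0}\ \sup_{\hat v}\int_0^T\mP\big(|v_t-\hat v_t|\leq\delta\big)\dif t\leq C\delta^\gamma.
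$$
The supremum is over all measurable processes $\hat v$ such that each $\hat v_t$ is $\cG_T$-measurable.

{\rm(ii)} Suppose that $\kappa_*>\min\{m,2\}$. There are $\gamma,C>0$ and, for small $\e$, a process $\hat v$ adapted to $W,B,L$, such that
$$
\sup_{t\leq T}\mE\int|v-\hat v_t|\,\Pi_t^\e(\dif v)\leq C\e^\gamma.
$$
\end{theorem}

\begin{proof}
(i) By Girsanov's theorem there is an equivalent measure $\mQ$ under which $O$ is a Brownian motion independent of $(u_0,W,B,L)$, and the law of the latter is unchanged. Moreover $\mE_\mQ(\dif\mP/\dif\mQ)^2\leq e^{T\|g\|_\infty^2}$.

Let $u_0'$ be an independent copy of $u_0$, and let $(u'_t,v_t')$ start from $(u_0',v_0)$ with the same noises. Under $\mQ$, the variables $v_t$ and $v'_t$ are conditionally independent and identically distributed given $\cG_T$. Hence
$$
\mQ\big(|v_t-\hat v_t|\leq\delta\big)^2\leq\mE_\mQ\Big[\mQ\big(|v_t-\hat v_t|\leq\delta\,\big|\,\cG_T\big)^2\Big]\leq\mQ\big(|v_t-v_t'|\leq C\delta\big).
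$$
The Cauchy--Schwarz inequality gives
$$
\mP\big(|v_t-\hat v_t|\leq\delta\big)\leq C\,\mQ\big(|v_t-v'_t|\leq C\delta\big)^{1/4}.
$$
Since the law of $u_0$ has no atoms, $\mQ(|u_0-u_0'|<\e)\to0$. Integrate in $t$, use Jensen's inequality, and apply \eqref{spont} with $K=1$.

(ii) Let $\hat v$ be the slow component of the solution starting from $(u_0',v_0)$, where $u_0'$ is any fixed point of $M$. Apply Theorem \ref{red} conditionally on $u_0$.
\end{proof}

\begin{remark}
Part (i) is consistent with the homogenization of filters in \cite{Imk}. There one conditions on the observations alone, so only the law of a single solution matters. Conditioning on the noises brings in the joint law of several solutions, and this is where the threshold appears.
\end{remark}

\section{Conclusions}\label{con}

Under $(\mathbf{H_1})$--$(\mathbf{H_3})$, stability of the frozen fast flow is not enough for a pathwise reduction of \eqref{sys}. The slow variable is asymptotically determined by its initial value and the noises if $\min\kappa>\min\{m,2\}$, and this fails for some initial values if $\min\kappa<\min\{m,2\}$. When $\kappa$ is below the threshold everywhere, the singular limit is spontaneously stochastic, and noisy observations through a bounded sensor do not remove the uncertainty.

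We have not treated the borderline case, noncompact state spaces or multiplicative $\alpha$-stable noise. We have also not identified the limit law of the pair of slow paths. It is natural to expect that it is the two-point motion of a flow of kernels of the type constructed in \cite{LR}.

\end{document}
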